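\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\V}{\mathcal V_n}
\newcommand{\F}{\mathcal F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Sharp Lower Bound on the Degrees of Freedom of\\
Nearest-Neighbour Ordinal Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micali et al.\ (2026) test spatial independence on a point cloud by counting
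the ordinal patterns formed by each site and its $m-1$ nearest neighbours.
They calibrate the test with $m!-1$ degrees of freedom. We determine how many
degrees of freedom can be guaranteed. For i.i.d.\ continuous observations at
any $n$ sites in $\R^d$, and any rule for breaking distance ties, the
covariance matrix of the counts has at least $(m-1)!-1$ eigenvalues of size at
least $c(m,d)\,n$. The number $(m-1)!-1$ is best possible. It is attained in
the plane for $m\le4$ when ties are broken by the usual polar angle, and for
every $m$ when the polar axis may depend on the site. For $m=2^k$ it is
attained without ties in $\R^k$. For example, on a cloud of separated
$1\times2$ rectangles with $m=4$, the statistic of Micali et al.\ (with
Bartlett weights and a diverging bandwidth $o(n)$) converges to $\chi^2_5$ and
not to $\chi^2_{23}$. We also construct planar clouds without ties that retain
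at most a fraction $m^{-(\log2-o(1))/\log\log m}$ of the nominal degrees of
freedom. Among planar clouds without ties, the least effective (Satterthwaite)
number of degrees of freedom has order $(m-1)!$.
\end{abstract}

\section{Introduction}

Tests of spatial independence are often applied to locations that the analyst
did not choose. The sites may be scattered, aligned, or grouped into small
plots of replicated measurements. A test intended for irregular designs
therefore needs a null distribution that can be trusted whatever the geometry.

To be specific, let a real variable $X_s$ be observed at each site $s$ of a
cloud $\V\subset\R^d$ of $n$ points, and consider the hypothesis
\[
\mathcal H_0:\quad (X_s)_{s\in\V}\ \text{are i.i.d.\ with a continuous
distribution.}
\]
Micali, Garn\'es-Galindo, Matilla-Garc\'ia and Ruiz-Mar\'in (2026) list each
site together with its $m-1$ nearest neighbours, in order of distance, and
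record the ordinal pattern of these $m$ observations. Their Theorem~1 states,
under mixing and sparsity conditions, that the covariance matrix of $m!-1$ of
the pattern counts is positive definite. Their Wald statistic $L_n$ is
accordingly referred to the $\chi^2_{m!-1}$ law.

Neighbourhoods overlap, however, and overlap can force linear identities among
the counts. This is well understood for time series. Elsinger (2010) showed
that the dependence between overlapping windows invalidates earlier chi-square
calibrations, and Wei\ss{} (2022) and Bandt (2023) work with the correct,
singular covariance matrix. Borga and Penaguiao (2020) proved that the limiting
frequencies of consecutive patterns fill a polytope of dimension $m!-(m-1)!$.
Thus a time series loses only about a fraction $1/m$ of the available
directions. For patterns counted over all subsequences, the covariance was
analysed by Janson, Nakamura and Zeilberger (2015) and, through representations
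of the symmetric group, by Even-Zohar (2020).

Each of these results concerns one fixed system of windows. On a point cloud
the windows change with the geometry, and we ask how many degrees of freedom
survive on \emph{every} cloud. The answer is $(m-1)!-1$. Every cloud in $\R^d$,
under every rule for distance ties, has that many directions with variance of
order $n$. Some planar clouds, under a suitable tie rule, have no others. For
the recommended values $m=3$ and $m=4$ the usual polar-angle rule suffices, and
the exact minima are $1$ and $5$, against the nominal $5$ and $23$. So a cloud
may \emph{keep} only the fraction that a time series loses. These examples also
show that the positive definiteness stated by Micali et al.\ (2026) needs a
further assumption.

For a single group of exactly $m$ sites, the lower bound follows from the
uncertainty inequality for finite groups (Meshulam, 1992). That inequality does
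not cover partially overlapping neighbourhoods, and we know of no earlier bound
that does. Our proof applies to arbitrary overlaps.

The loss of almost all degrees of freedom does not depend on ties. We construct
planar clouds without ties on which the retained fraction tends to zero as $m$
grows. For such clouds we also find the order of the least effective number of
degrees of freedom. The exact least rank of a planar cloud without ties is not
determined here for $m\ge5$.

Section~\ref{sec:frame} fixes the notation. Section~\ref{sec:main} gives the
lower bound and the extremal clouds, and Section~\ref{sec:free} treats planar
clouds without ties. Section~\ref{sec:test} draws the consequences for testing,
and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Mathematical Framework}\label{sec:frame}

Fix an embedding dimension $m\ge2$, let $n\ge m$, and put
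$P=\{0,\dots,m-1\}$. For $s\in\V$, let $\sigma_s:P\to\V$ be the injection for
which $\sigma_s(0)=s$ and $\sigma_s(a)$ is the $a$-th nearest neighbour of $s$.
Its image $B(s)$ is the \emph{block} of $s$. Equal distances are resolved by an
arbitrary rule that does not use the observations. The \emph{polar-angle rule}
orders equidistant neighbours $t$ by the angle of $t-s$, measured in $[0,2\pi)$
from the horizontal axis.

A cloud is \emph{tie-free} if the distances from each site to the other sites
are distinct. In that case no rule is needed, and small displacements of the
sites change none of the maps $\sigma_s$.

Let $\Pi_s$ be the ordinal pattern of
$(X_{\sigma_s(0)},\dots,X_{\sigma_s(m-1)})$. Let $\mathbf N_n\in\R^{m!}$ count
the sites that show each pattern. All probabilities are computed under
$\mathcal H_0$.

\begin{definition}
Put $\Sigma_n=\Var(\mathbf N_n)$. The number of \emph{degrees of freedom} of
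the cloud is $\nu(\V)=\rank\Sigma_n$.
\end{definition}

The counts sum to $n$, so $\nu(\V)\le m!-1$. For the same reason, deleting one
count, as Micali et al.\ (2026) do, does not change the rank.

For a finite set $U$, let $\F(U)$ be the space of real functions on the $|U|!$
linear orders of $U$. We regard them also as functions of distinct numbers
$(x_u)_{u\in U}$. An injection $\sigma:P\to\V$ maps $\F(P)$ into $\F(\V)$ by
$(\sigma w)(X)=w(X_{\sigma(0)},\dots,X_{\sigma(m-1)})$. Define
\[
T=\sum_{s\in\V}\sigma_s:\ \F(P)\to\F(\V),
\qquad\text{so that}\qquad Tw=w^\top\mathbf N_n .
\]
Every order of $\V$ has positive probability. Hence
$w^\top\Sigma_nw=\Var(Tw)$ vanishes exactly when $Tw$ is constant. The
constants lie in the image of $T$, and therefore
\begin{equation}\label{eq:rank}
\nu(\V)=\rank T-1 .
\end{equation}

We shall use one more observation repeatedly. A group $\Gamma$ of permutations
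of $U$ acts freely on the orders of $U$, so
\begin{equation}\label{eq:free}
\F(U)\ \text{is a sum of $|U|!/|\Gamma|$ copies of the regular representation
of $\Gamma$.}
\end{equation}
In particular, the $\Gamma$-invariant functions form a space of dimension
$|U|!/|\Gamma|$.

\section{A Sharp Lower Bound for Spatial Ordinal Patterns}\label{sec:main}

Our main result bounds the number of directions in which the counts fluctuate
on the scale $\sqrt n$. It is stronger than a bound on the rank, which would
also count directions whose variance comes from a few exceptional sites.

\begin{theorem}\label{thm:lower}
For all $m\ge2$ and $d\ge1$ there is a constant $c(m,d)>0$ with the following
property. For every cloud $\V\subset\R^d$ and every tie rule, at least
$(m-1)!-1$ eigenvalues of $\Sigma_n$ are greater than or equal to $c(m,d)\,n$.
In particular,
\[
\nu(\V)\ge (m-1)!-1 .
\]
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Its idea is that the centre of a
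block identifies the block. If a function of the pattern carried a mark on
position $0$, the contributions of different sites could not cancel. Ordinal
functions carry no such mark, but their components are isomorphic to marked
ones, up to copies of the sign representation. The proof accounts for those
copies separately.

We now show that the bound is attained. Let $C$ be a set of $m$ points. A
\emph{cloud of separated copies of $C$} consists of $n/m$ translates of $C$,
any two of them at distance greater than the diameter of $C$, with ties broken
in the same way in each. Every block of such a cloud is one of the translates.

\begin{theorem}\label{thm:sharp}
A cloud of separated copies of $C$ has $\nu(\V)=(m-1)!-1$ in each of the
following cases.
\begin{itemize}
\item[(a)] $m=2^k$ and $C=\prod_{i=0}^{k-1}\{0,2^i\}\subset\R^k$. This set is
tie-free. For $m=2$ it is a pair, and for $m=4$ a $1\times2$ rectangle.
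\item[(b)] $m=3$, $C=\{(0,0),(2,0),(1,\sqrt3)\}$, and ties are broken by the
polar-angle rule.
\item[(c)] $m\ge3$, $C$ is a regular $m$-gon, and ties at each vertex are
broken by the angle measured anticlockwise from the outward radius.
\end{itemize}
\end{theorem}

\begin{proof}
The copies contribute i.i.d.\ count vectors, so it suffices to treat one copy.
In each case we identify $C$ with an abelian group $\Gamma$ of order $m$, in
such a way that $\sigma_s(a)=s+\gamma_a$ for a fixed enumeration
$(\gamma_a)_{a\in P}$ of $\Gamma$.

In (a), take $\Gamma=\Z_2^k$. The squared distance from $s$ to $s+\gamma$ is
the sum of $4^i$ over the nonzero coordinates $i$ of $\gamma$. It does not
depend on $s$, and it determines $\gamma$.

In (b) and (c), take $\Gamma=\Z_m$, number the vertices anticlockwise, and use
the enumeration $0,1,-1,2,-2,\dots$. In (b), the three vertices see their
successor and predecessor at the angles $(0,\pi/3)$, $(2\pi/3,\pi)$ and
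$(4\pi/3,5\pi/3)$. In (c), vertex $s$ sees $s+j$ at the angle $\pi/2+j\pi/m$
for $1\le j<m$. In both cases $s+j$ precedes $s-j$ when $0<j<m/2$.

Thus $Tw$ is the sum of the $\Gamma$-translates of $\sigma_0w$. The map
$\sigma_0:\F(P)\to\F(C)$ is bijective, so the image of $T$ is the space of
$\Gamma$-invariant functions. Now apply \eqref{eq:free} and \eqref{eq:rank}.
\end{proof}

\begin{remark}
Under $\mathcal H_0$, the planar clouds in (a) and (b) satisfy the hypotheses
of Theorem~1 of Micali et al.\ (2026). The mixing coefficients of $(X_s)$
vanish at positive distances, and each component of the neighbour graph has $m$
vertices. This gives their Assumption~1 and condition (Mix). Each $\Pi_s$ is
uniform, which gives condition (Eig). Their covariance matrix is nevertheless
singular. The last step of their proof needs the covariances between sites to
be dominated by the variances, whereas here the two cancel exactly. On the
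rectangles, for instance, exactly half of the observations exceed the one at
their nearest neighbour, whatever the data.
\end{remark}

\section{Planar Clouds without Ties}\label{sec:free}

For $m\ge5$, the extremal clouds above need either ties or more than two
dimensions, and their blocks never leave a cluster. We now show that most
degrees of freedom can be lost without any of these features.

For a tie-free planar set $C$ of $M\ge2$ points, let $T_C$ be the operator $T$
of the cloud $C$ with embedding dimension $M$. Put $\theta(C)=\rank(T_C)/M!$.
A loss inside $C$ persists for all larger embedding dimensions and all tie-free
arrangements of the clusters.

\begin{proposition}\label{prop:cluster}
Let $m\ge M$, and take any finite tie-free planar set of at least $m/M$ parent
points. Replace every parent by a sufficiently small copy of a suitable
rotation of $C$. The resulting cloud is tie-free and satisfies
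$\nu(\V)\le\theta(C)\,m!-1$.
\end{proposition}

\noindent\textbf{Example.}
By Theorem~\ref{thm:sharp}(a), a pair has $\theta=1/2$ and a $1\times2$
rectangle has $\theta=1/4$. A design made of very close pairs therefore keeps
at most half of the degrees of freedom, for every $m\ge2$. A design made of
very small rectangles keeps at most a quarter, for every $m\ge4$.

\medskip
To make $\theta(C)$ tend to zero, we perturb a regular polygon whose number of
vertices has many prime factors. Each prime is given its own scale of
perturbation.

\begin{theorem}\label{thm:free}
For every $m\ge3$ there are arbitrarily large tie-free planar clouds such that,
as $m\to\infty$,
\[
\nu(\V)\le m!\cdot m^{-(\log 2-o(1))/\log\log m}.
\]
\end{theorem}

There is a gap between this bound and Theorem~\ref{thm:lower}. It closes, up to
a constant, if directions are weighted by their variances. Let
\[
\nu_{\rm eff}(\V)=\frac{(\tr\Sigma_n)^2}{\tr(\Sigma_n^2)} .
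\]
This is the number of degrees of freedom in the approximation of Satterthwaite
(1946) for the Pearson-type statistic $\|\mathbf N_n-\E\mathbf N_n\|^2$.

\begin{theorem}\label{thm:eff}
Let $m\ge5$. Every planar cloud, with any tie rule, satisfies
$\nu_{\rm eff}(\V)\ge(m-1)!/6-m$. There are arbitrarily large tie-free planar
clouds with $\nu_{\rm eff}(\V)\le24\,(m-1)!$.
\end{theorem}

The three results of this section are proved in Appendix~\ref{app:free}.

\section{Test Statistics}\label{sec:test}

We first recall the statistic of Micali et al.\ (2026). Let $\mathbf Z_s$ be
the vector of the first $m!-1$ pattern indicators at $s$, each centred by
$1/m!$. Let $d_n$ be the distance in the undirected neighbour graph. With
Bartlett weights and bandwidth $b_n$, their covariance estimator and statistic
are
\[
\widehat V_n=\frac1n\sum_{s,t}\Bigl(1-\frac{d_n(s,t)}{b_n}\Bigr)_+
\mathbf Z_s\mathbf Z_t^\top,\qquad
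L_n=n\,\mathrm{ALR}(\widehat{\mathbf p}_n)^\top
(J\widehat V_nJ^\top)^{-1}\mathrm{ALR}(\widehat{\mathbf p}_n).
\]
Here $\widehat{\mathbf p}_n=\mathbf N_n/n$, the map $\mathrm{ALR}$ takes
log-ratios against the last frequency, and $J=m!(I+\mathbf 1\mathbf 1^\top)$ is
its Jacobian at the uniform law. On the clouds of Theorem~\ref{thm:sharp}, the
Bartlett weights keep $\widehat V_n$ invertible. The statistic can thus be
computed as usual, but it has a different limit.

\begin{proposition}\label{prop:L}
Let $m\ge3$, and let $\V$ consist of separated copies of a fixed $m$-point set
$C$. Suppose that $b_n\to\infty$ and $b_n=o(n)$. Under $\mathcal H_0$, the
statistic $L_n$ is defined with probability tending to one, and it converges in
distribution to $\chi^2_{\nu(C)}$.
\end{proposition}

\begin{proof}
Let $\mathbf S_j$ be the sum of $\mathbf Z_s$ over the $j$-th copy. These
vectors are i.i.d.\ and centred. They lie in the range $E$ of
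$V=\Var(\mathbf S_1)/m$, which has dimension $\nu(C)$. Each copy is a complete
component of the neighbour graph, so for $b_n\ge1$,
\[
\widehat V_n=\Bigl(1-\frac1{b_n}\Bigr)\frac1n\sum_j\mathbf S_j\mathbf S_j^\top
+\frac1{b_n}\widehat W_n,\qquad
\widehat W_n=\frac1n\sum_s\mathbf Z_s\mathbf Z_s^\top .
\]
By the law of large numbers, $\widehat W_n$ tends to the positive definite
matrix $\Var(\mathbf Z_s)$, and all frequencies tend to $1/m!$. Hence $L_n$ is
defined with probability tending to one, and
$\|\widehat V_n^{-1}\|=O_{\mathbb P}(b_n)$.

Put $\mathbf y_n=n^{-1/2}\sum_j\mathbf S_j\in E$. This vector converges in
distribution to $\mathcal N(0,V)$. Taylor's formula gives
$L_n=(\mathbf y_n+\mathbf r_n)^\top\widehat V_n^{-1}(\mathbf y_n+\mathbf r_n)$
with $\mathbf r_n=O_{\mathbb P}(n^{-1/2})$.

Write matrices in blocks according to $E\oplus E^\perp$. The $E$-block of
$\widehat V_n^{-1}$ is the inverse of the Schur complement
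$\widehat V_{11}-b_n^{-1}\widehat W_{12}\widehat W_{22}^{-1}\widehat W_{21}$,
which tends in probability to $V|_E$. Therefore
$\mathbf y_n^\top\widehat V_n^{-1}\mathbf y_n$ converges to $\chi^2_{\nu(C)}$.
Finally,
$\mathbf r_n^\top\widehat V_n^{-1}\mathbf r_n=O_{\mathbb P}(b_n/n)$ tends to
zero, and so does the cross term, by the Cauchy--Schwarz inequality.
\end{proof}

On the rectangles with $m=4$, the test of nominal level $5\%$ thus has limiting
size $\mathbb P(\chi^2_5>35.17)\approx1.4\times10^{-6}$.

Theorem~\ref{thm:lower} leads to a calibration that is valid on all clouds. The
matrix $\Sigma_n$ depends only on the maps $\sigma_s$, so it need not be
estimated from the observations. Let $\lambda_i$ be its eigenvalues and
$\mathbf u_i$ corresponding orthonormal eigenvectors. For a fixed $\lambda_0>0$,
define
\[
\widetilde L_n=\sum_{i:\ \lambda_i\ge\lambda_0n}
\frac{\langle\mathbf u_i,\mathbf N_n-\E\mathbf N_n\rangle^2}{\lambda_i},
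\qquad \nu_n=\#\{i:\lambda_i\ge\lambda_0n\}.
\]

\begin{corollary}
Fix $m\ge3$, $d\ge1$ and $0<\lambda_0\le c(m,d)$. For every sequence of clouds
in $\R^d$ we have $\nu_n\ge(m-1)!-1$ and, under $\mathcal H_0$,
\[
\sup_x\bigl|\mathbb P(\widetilde L_n\le x)-\mathbb P(\chi^2_{\nu_n}\le x)\bigr|
\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:lower}. For the second, we may pass to a
subsequence on which $\nu_n$ is constant. A unit linear combination of the
$\nu_n$ standardized coordinates has variance one, and it is a sum of $n$
centred terms bounded by $O(n^{-1/2})$. By Lemma~\ref{lem:cone} in
Appendix~\ref{app:aux}, these terms have a dependency graph of bounded degree.
Such sums are asymptotically standard normal (Janson, 1988, Theorem~2). The
Cram\'er--Wold device completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

The degrees of freedom of nearest-neighbour ordinal patterns depend on the
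design. Over all clouds and tie rules their minimum is exactly $(m-1)!-1$, and
for fixed $m$ and $d$ that many directions always have variance of order $n$.
A chi-square test is therefore available on every cloud when $m\ge3$, provided
that it is calibrated to the cloud. These are worst-case statements, and they
do not conflict with the simulations of Micali et al.\ (2026) on their own
designs.

Two questions remain. The first is the least rank over tie-free planar clouds.
Theorems~\ref{thm:lower} and~\ref{thm:free} place the retained fraction between
about $1/m$ and $m^{-(\log2-o(1))/\log\log m}$, and we do not know whether it
decays like a power of $m$. The second is the size of $c(m,d)$, which our proof
obtains from a finiteness argument and does not estimate.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bandt, C. (2023). Statistics and modelling of order patterns in univariate time
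series. arXiv:2212.14386.

Borga, J. and Penaguiao, R. (2020). The feasible region for consecutive
patterns of permutations is a cycle polytope. \emph{Algebraic Combinatorics} 3,
1259--1281.

D\'esarm\'enien, J. and Wachs, M.~L. (1988). Descentes des d\'erangements et
mots circulaires. \emph{S\'eminaire Lotharingien de Combinatoire} 19.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance.
\emph{Annals of Statistics} 9, 586--596.

Elsinger, H. (2010). Independence tests based on symbolic dynamics. Working
Paper 165, Oesterreichische Nationalbank.

Even-Zohar, C. (2020). Patterns in random permutations. \emph{Combinatorica}
40, 775--804.

Janson, S. (1988). Normal convergence by higher semiinvariants with
applications to sums of dependent random variables and random graphs.
\emph{Annals of Probability} 16, 305--312.

Janson, S., Nakamura, B. and Zeilberger, D. (2015). On the asymptotic
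statistics of the number of occurrences of multiple permutation patterns.
\emph{Journal of Combinatorics} 6, 117--143.

Macdonald, I.~G. (1995). \emph{Symmetric Functions and Hall Polynomials}, 2nd
ed. Oxford University Press.

Madiman, M. and Barron, A. (2007). Generalized entropy power inequalities and
monotonicity properties of information. \emph{IEEE Transactions on Information
Theory} 53, 2317--2329.

Meshulam, R. (1992). An uncertainty inequality for groups of order $pq$.
\emph{European Journal of Combinatorics} 13, 401--407.

Micali, G., Garn\'es-Galindo, D., Matilla-Garc\'ia, M. and Ruiz-Mar\'in, M.
(2026). Ordinal patterns based testing of spatial independence in irregular
spatial structures. arXiv:2603.20783.

Reiner, V. and Webb, P. (2004). The combinatorics of the bar resolution in
group cohomology. \emph{Journal of Pure and Applied Algebra} 190, 291--327.

Satterthwaite, F.~E. (1946). An approximate distribution of estimates of
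variance components. \emph{Biometrics Bulletin} 2, 110--114.

Specht, W. (1950). Gesetze in Ringen. I. \emph{Mathematische Zeitschrift} 52,
557--589.

Stone, C.~J. (1977). Consistent nonparametric regression. \emph{Annals of
Statistics} 5, 595--620.

Wei\ss, C.~H. (2022). Non-parametric tests for serial dependence in time series
based on asymptotic implementations of ordinal-pattern statistics. \emph{Chaos}
32, 093107.
\par\endgroup

\appendix

\section{Proof of Theorem 1}\label{app:lower}

All representations are real. A representation $R$ of the symmetric group
$\mathcal S_j$ gives a vector space $R(U)$ for every $j$-element set $U$. It
also gives an isomorphism $R(U)\to R(U')$ for every bijection $U\to U'$,
compatibly with composition. We write $R^+$ for the representation of
$\mathcal S_{j+1}$ induced from $R$, so that
\[
R^+(U)=\bigoplus_{t\in U}R(U\setminus\{t\}).
\]
We call $t$ the \emph{mark} of the corresponding summand. A bijection $\sigma$
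sends the summand marked $t$ to the summand marked $\sigma(t)$.

The sign representation $\sgn_j(U)$ is the line spanned by the exterior product
of the basis vectors $e_t$, $t\in U$. Let $\iota_t$ denote contraction with
$e_t$. The equivariant map $\Omega\mapsto\sum_te_t\otimes\iota_t\Omega$ embeds
$\sgn_j$ in $\sgn_{j-1}^+$. Let $Q_j$ be the quotient, which has dimension
$j-1$. Put $G_0=G_1=G_2=0$ and, for $j\ge3$,
\[
G_j=\begin{cases}G_{j-1}^+\oplus Q_j,& j\text{ odd},\\
G_{j-1}^+,& j\text{ even}.\end{cases}
\]
The dimensions $g_j=\dim G_j$ satisfy $g_3=2$ and $g_j\ge jg_{j-1}$. Hence
$g_j\ge j!/3$ for $j\ge3$.

We use two classical facts, proved in Appendix~\ref{app:aux}. By
Lemma~\ref{lem:exp}, an ordinal function $f$ is determined by coefficients
$\widehat f_U\in D_{|U|}(U)$, indexed by the subsets $U$ of its variables. By
Lemma~\ref{lem:rep}, the representations $D_j$ are
\begin{equation}\label{eq:D}
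D_j\cong G_j\quad(j\text{ odd}),\qquad
D_j\cong G_j\oplus\sgn_j\quad(j\text{ even}).
\end{equation}

The next lemma is a local form of the theorem. It uses only that the
$\sigma_s$ are injections with $\sigma_s(0)=s$.

\begin{lemma}\label{lem:local}
Fix $v\in\V$. Let $\mathcal K_v$ be the space of those $w\in\F(P)$ for which
$Tw$ depends on none of the variables $X_t$, $t\in B(v)$. Then
$\operatorname{codim}\mathcal K_v\ge(m-1)!-1$.
\end{lemma}

\begin{proof}
The claim is empty for $m=2$, so let $m\ge3$. Write $B=B(v)$.

\medskip\noindent
\textbf{Case 1: $B(t)=B$ for every $t\in B$.}
Consider the functions
\[
w(x)=\mathbf 1\{x_0>\max(x_1,\dots,x_{m-1})\}\;u(x_1,\dots,x_{m-1}),
\]
where $u\in\F(P\setminus\{0\})$ has mean zero. They form a space of dimension
$(m-1)!-1$. Fix the observations outside $B$, and place those in $B$ above
them, with $X_v$ largest. Then $\sigma_sw=0$ for $s\in B\setminus\{v\}$, and
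also for every $s\notin B$ whose block meets $B$. Blocks disjoint from $B$
contribute a constant. Hence
\[
Tw=u(X_{\sigma_v(1)},\dots,X_{\sigma_v(m-1)})+\text{constant}.
\]
The order within $B\setminus\{v\}$ is arbitrary, so $w\in\mathcal K_v$ forces
$u=0$. This settles Case~1.

\medskip\noindent
\textbf{Case 2: there is $z\in B$ with $B(z)\ne B$.}
Write $z=\sigma_v(a)$, and note that $a\ne0$. For a representation $R$ of
$\mathcal S_j$ with $1\le j\le m$, define
\[
\Phi_R:\bigoplus_{I\subset P,\ |I|=j}R(I)\longrightarrow
\bigoplus_{v\in U\subset\V,\ |U|=j}R(U),\qquad
(\Phi_Rx)_U=\sum_{s:\ U\subset B(s)}\sigma_s\,x_{\sigma_s^{-1}(U)} .
\]
Let $\rho(R)=\rank\Phi_R$. This number depends only on the isomorphism class of
$R$, and it is additive over direct sums.

By Lemma~\ref{lem:exp}, the coefficients $(\widehat w_I)_{I\subset P}$ are
linear coordinates on $\F(P)$. The maps $\Phi_{D_j}$ send them to the
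coefficients of $Tw$ on the sets containing $v$, and the latter vanish when
$w\in\mathcal K_v$. Let $\mathcal E$ be the set of even $i$ with
$2\le i\le m-1$. Using \eqref{eq:D} and the definition of $G_j$, we obtain
\begin{equation}\label{eq:codim}
\operatorname{codim}\mathcal K_v\ \ge\ \sum_{j=1}^m\rho(D_j)\ \ge\
\sum_{i=0}^{m-1}\rho(G_i^+)
+\sum_{i\in\mathcal E}\bigl[\rho(Q_{i+1})+\rho(\sgn_i)\bigr].
\end{equation}
On the other hand, counting dimensions in Lemma~\ref{lem:exp} for a set of
$m-1$ elements gives
\begin{equation}\label{eq:count}
(m-1)!-1=\sum_{i=0}^{m-1}\binom{m-1}{i}g_i
+\sum_{i\in\mathcal E}\binom{m-1}{i}.
\end{equation}
We compare the right-hand sides term by term.

\medskip\noindent
\emph{Step 1: marked components.}
For every representation $R$ of $\mathcal S_i$ with $i\le m-1$,
\begin{equation}\label{eq:s1}
\rho(R^+)\ge\binom{m-1}{i}\dim R .
\end{equation}
Indeed, the inputs marked $0$ form a space of this dimension. The map
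$\sigma_s$ carries the mark $0$ to the mark $s$. For such an input $x$, the
part of $\Phi_{R^+}x$ marked $v$ is therefore $\sigma_vx$, which determines $x$.

\medskip\noindent
\emph{Step 2: a surplus in the top degree.}
We claim that
\begin{equation}\label{eq:s2}
\rho(G_{m-1}^+)\ge g_{m-1}+g_{m-2}.
\end{equation}
Put $R=G_{m-2}$. Then $R^+$ is a direct summand of $G_{m-1}$. After applying
\eqref{eq:s1} to its complement, it remains to show that
$\rho(R^{++})\ge\dim R^++\dim R$.

The summands of $R^{++}(P)$ carry an ordered pair of distinct marks. Consider
inputs $x+y$, where $x$ has first mark $0$ and $y$ has marks $(a,0)$. They form
a space of dimension $\dim R^++\dim R$. Examine the output on the set $U=B$
with marks $(z,v)$. The input $x$ could contribute to it only through $s=z$,
which is excluded because $B\not\subset B(z)$. The input $y$ contributes only
through $s=v$. This part of the output is therefore $\sigma_vy$. If the output
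vanishes, then $y=0$, and then $x=0$ by Step~1. This proves \eqref{eq:s2}.

\medskip\noindent
\emph{Step 3: the sign components.}
We claim that, for $i\in\mathcal E$,
\begin{equation}\label{eq:s3}
\rho(Q_{i+1})+\rho(\sgn_i)\ \ge\ \binom{m-1}{i}-\binom{m-2}{i}
+\mathbf 1\{i=2,\ m\ge4\}.
\end{equation}
Let $\Lambda=\bigwedge^i\R^{P\setminus\{0\}}$. For an exterior form on $\V$,
let $[\,\cdot\,]_v$ retain the monomials that contain $e_v$. For
$\omega\in\Lambda$, the map $\Phi_{Q_{i+1}}$ sends the class of
$e_0\otimes\omega$ to the class of
\[
e_v\otimes\sigma_v\omega+\sum_{s\ne v}e_s\otimes[\sigma_s\omega]_v .
\]
Let $K\subset\Lambda$ consist of the $\omega$ for which this class is zero.
Then $\rho(Q_{i+1})\ge\dim\Lambda-\dim K$.

Take $\omega\in K$. By the definition of $Q_{i+1}$, there is an $(i+1)$-form
$\Omega=[\Omega]_v$ such that
\begin{equation}\label{eq:Omega}
\iota_v\Omega=\sigma_v\omega,\qquad
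\iota_s\Omega=[\sigma_s\omega]_v\quad(s\ne v).
\end{equation}
The first identity gives $\Omega=e_v\wedge\sigma_v\omega$. Put
$\partial=\sum_{b\in P\setminus\{0\}}\iota_b$. Since $[\sigma_v\omega]_v=0$,
the second identity gives
\[
\Phi_{\sgn_i}\omega=\sum_{s\ne v}[\sigma_s\omega]_v
=\sum_{s\ne v}\iota_s\Omega=-e_v\wedge\sigma_v(\partial\omega).
\]
Hence $\rho(\sgn_i)\ge\dim K-\dim(K\cap\ker\partial)$. Adding the two bounds,
\[
\rho(Q_{i+1})+\rho(\sgn_i)\ge\binom{m-1}{i}-\dim(K\cap\ker\partial).
\]
The kernel of $\partial$ in $\Lambda$ is the $i$-th exterior power of the
hyperplane of vectors with zero sum. It has dimension $\binom{m-2}{i}$.

It remains to show that $\ker\partial\not\subset K$ when $i=2$ and $m\ge4$.
Choose $z'\in B\setminus B(z)$. Choose positions $b,b'$ such that $0,a,b,b'$
are distinct and $z'\in\{v,\sigma_v(b)\}$. The form
\[
\omega=e_a\wedge e_b+e_b\wedge e_{b'}+e_{b'}\wedge e_a
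\]
satisfies $\partial\omega=0$. If it belonged to $K$, then $\iota_z\Omega$ would
contain the monomial $e_v\wedge e_{\sigma_v(b)}$, which involves $z'$. By
\eqref{eq:Omega}, however, $\iota_z\Omega$ involves only sites of $B(z)$. This
contradiction proves \eqref{eq:s3}.

\medskip\noindent
\emph{Step 4: summation.}
For $m=3$, the bound \eqref{eq:s3} loses nothing against \eqref{eq:count}. For
$m\ge4$, the total loss is
\[
\sum_{i\in\mathcal E}\binom{m-2}{i}-1=2^{m-3}-2 .
\]
The surplus in \eqref{eq:s2} is $g_{m-2}$, and it covers this loss. For $m=4$
the loss is $0$. For $m=5$ it is $2=g_3$. For $m\ge6$ we have
$g_{m-2}\ge(m-2)!/3\ge2^{m-3}$. Inserting \eqref{eq:s1}, \eqref{eq:s2} and
\eqref{eq:s3} into \eqref{eq:codim}, and comparing with \eqref{eq:count},
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:cone}, each site lies in at most $\Delta=\Delta(m,d)$ blocks.
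Define positive semidefinite quadratic forms on $\F(P)$ by
\[
\mathcal I_t(w)=\E\Var\bigl(Tw\mid X_u,\ u\ne t\bigr),\qquad
\mathcal J_v=\sum_{t\in B(v)}\mathcal I_t .
\]
Given the other observations, $X_t$ almost surely has positive probability of
taking each possible rank. So $\mathcal I_t(w)=0$ exactly when $Tw$ does not
depend on $X_t$. The kernel of $\mathcal J_v$ is therefore $\mathcal K_v$, and
Lemma~\ref{lem:local} gives $\rank\mathcal J_v\ge(m-1)!-1$.

Let $Tw=\sum_Uf_U$ be the orthogonal Hoeffding decomposition with respect to
the independent variables $X_s$ (Efron and Stein, 1981). Only sets with
$|U|\le m$ occur, and $\mathcal I_t(w)=\sum_{U\ni t}\E f_U^2$. Consequently,
\[
\sum_v\mathcal J_v(w)\le\Delta\sum_t\mathcal I_t(w)\le m\Delta\Var(Tw)
=m\Delta\,w^\top\Sigma_nw .
\]

The form $\mathcal J_v$ is determined by the tuples $\sigma_s$ whose blocks
meet $B(v)$, and it is unchanged by a relabelling of the sites. There are at
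most $m\Delta$ such tuples. Hence $\mathcal J_v$ belongs to a finite list of
forms that depends only on $m$ and $d$. If the list has length $\ell$, some
form $\mathcal J$ on it occurs at $n/\ell$ or more sites. Then
\[
w^\top\Sigma_nw\ge\frac{n}{\ell m\Delta}\,\mathcal J(w)\qquad\text{for all }w.
\]
Let $\mu>0$ be a lower bound for all positive eigenvalues of the forms on the
list. By the min--max principle, the theorem holds with
$c(m,d)=\mu/(\ell m\Delta)$.
\end{proof}

\section{Proofs for Planar Clouds without Ties}\label{app:free}

\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
Write $C=\{z_0,\dots,z_{M-1}\}$, so that its distance rankings $\sigma_s$ are
permutations of $\{0,\dots,M-1\}$. Let $y_a$ be the parents, and let $u_{ab}$
be the unit vector from $y_a$ to $y_b$. Rotate $C$ so that, for each pair
$a\ne b$, the $M$ numbers $\langle u_{ab},z_t\rangle$ are distinct. This
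excludes only finitely many angles. The sites are $y_a+\delta z_s$. For
$a\ne b$,
\[
\|(y_b+\delta z_t)-(y_a+\delta z_s)\|
=\|y_b-y_a\|+\delta\langle u_{ab},z_t-z_s\rangle+O(\delta^2).
\]
For small $\delta$, each site of cluster $a$ therefore ranks its own cluster
first. It ranks the remaining sites lexicographically by
$(\|y_b-y_a\|,\langle u_{ab},z_t\rangle)$. This order is strict and does not
depend on $s$.

Let $\psi_a:P\to\V$ list the sites of cluster $a$ by their indices, followed by
the first $m-M$ sites in that common order. Extend each $\sigma_s$ to $P$ by
the identity. The tuple of the site $y_a+\delta z_s$ is $\psi_a\circ\sigma_s$,
so
\[
T=\Bigl(\sum_a\psi_a\Bigr)\Bigl(\sum_{s=0}^{M-1}\sigma_s\Bigr).
\]
By \eqref{eq:free} with $\Gamma=\mathcal S_M$, the second factor has rank
$\theta(C)\,m!$ on $\F(P)$. Now apply \eqref{eq:rank}.
\end{proof}

The examples for Theorems~\ref{thm:free} and~\ref{thm:eff} come from one
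construction. Let $p_1,\dots,p_k\ge3$ be pairwise coprime integers, and put
$M=p_1\cdots p_k$. Let $C$ consist of the points of the unit circle with
arguments
\[
\frac{2\pi s}{M}+\phi(s),\qquad
\phi(s)=\sum_{i=1}^k\epsilon^i\cos\Bigl(\frac{2\pi s}{p_i}+1\Bigr),
\qquad s\in\Z_M .
\]
Let $\beta_i(s)\in\{-1,1\}$ be the sign of the $i$-th cosine. That cosine is
never zero, because $\pi$ is irrational.

For $x\in\Z_M\setminus\{0\}$, let $i(x)$ be the least $i$ with $p_i\nmid x$.
Let $\tau_i$ be the permutation of $\Z_M$ that negates the elements with
$i(x)=i$ and fixes the others. The $\tau_i$ are involutions with disjoint
supports, and $\tau_i$ moves $M/p_i$. They therefore generate a group
isomorphic to $\Z_2^k$. Finally, let $r(x)=x+1$, and label the positions in a
ranking, from first to last, by the elements $0,1,-1,2,-2,\dots$ of $\Z_M$.

\begin{lemma}\label{lem:poly}
For all sufficiently small $\epsilon>0$, the set $C$ is tie-free and its
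distance rankings are
\[
\sigma_s=r^s\prod_{i:\ \beta_i(s)=-1}\tau_i .
\]
\end{lemma}

\begin{proof}
For small $\epsilon$, all strict distance comparisons of the regular polygon
persist. It remains to compare $s+j$ with $s-j$ for $0<j<M/2$. The arc from $s$
to $s+j$ exceeds the arc from $s$ to $s-j$ by
\[
\phi(s+j)+\phi(s-j)-2\phi(s)
=-2\sum_{i=1}^k\epsilon^i\Bigl(1-\cos\frac{2\pi j}{p_i}\Bigr)
\cos\Bigl(\frac{2\pi s}{p_i}+1\Bigr).
\]
The first nonzero term has index $i(j)$, and for small $\epsilon$ it determines
the sign. Both arcs are shorter than $\pi$, so the strictly nearer of the two
points is $s+\beta_{i(j)}(s)j$. Thus $\sigma_s(x)=s+\beta_{i(x)}(s)x$ for
$x\ne0$, which is the stated formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
For $S\subset\{1,\dots,k\}$, let $E_S\subset\F(\Z_M)$ be the subspace on which
$\tau_i=1$ for $i\in S$ and $\tau_i=-1$ for $i\notin S$. By \eqref{eq:free},
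the space $\F(\Z_M)$ is the direct sum of the $E_S$, and each has dimension
$2^{-k}M!$. For $w\in E_S$, Lemma~\ref{lem:poly} gives
\[
T_Cw=\sum_{s\in\Z_M}\Bigl(\prod_{i\notin S}\beta_i(s)\Bigr)r^sw .
\]
Put $q_S=\prod_{i\in S}p_i$. The coefficient of $r^sw$ has period $M/q_S$ in
$s$. Hence $T_Cw$ is invariant under $r^{M/q_S}$, a permutation of order $q_S$.
By \eqref{eq:free} again, $\dim T_CE_S\le M!/q_S$. For every $\eta\in(0,1)$ it
follows that
\[
\theta(C)\le\sum_S\min\{2^{-k},q_S^{-1}\}
\le2^{-(1-\eta)k}\sum_Sq_S^{-\eta}
=2^{-(1-\eta)k}\prod_{i=1}^k(1+p_i^{-\eta}).
\]

Now let $p_i$ be the $i$-th odd prime. For fixed $\eta$, the last product is
$e^{o(k)}$. Since $\eta$ is arbitrary, $\theta(C)\le2^{-(1-o(1))k}$. Given $m$,
take the largest $k$ for which $M\le m$. By the prime number theorem,
$k\sim\log m/\log\log m$. Proposition~\ref{prop:cluster} now yields the theorem.
\end{proof}

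\begin{proof}[Proof of Theorem~\ref{thm:eff}]
\emph{Lower bound.}
By Lemma~\ref{lem:cone}, each site lies in at most $6m$ blocks. Each
nonconstant Hoeffding component of $Tw$ therefore receives contributions from
at most $6m$ of the terms $\sigma_sw$. We apply the Cauchy--Schwarz inequality
to each component, as in the variance drop lemma of Madiman and Barron (2007).
This gives
\[
\Var(Tw)\le6m\sum_s\Var(\sigma_sw)\le\frac{6mn}{m!}\|w\|^2 .
\]
Disjoint blocks give independent patterns, and each block meets at most $6m^2$
blocks. Hence
\[
\tr\Sigma_n=\sum_{s,t}\Bigl(\mathbb P(\Pi_s=\Pi_t)-\frac1{m!}\Bigr)
\ge n-\frac{6m^2n}{m!}.
\]
It follows that
$\nu_{\rm eff}\ge\tr\Sigma_n/\lambda_{\max}(\Sigma_n)\ge(m-1)!/6-m$.

\emph{Upper bound.}
Use Lemma~\ref{lem:poly} with $k=1$ and $p_1=m$. Take separated copies of $C$,
with generic translations so that the cloud is tie-free. The number of copies
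does not affect $\nu_{\rm eff}$, so consider one copy, with covariance matrix
$\Sigma$. The matrix $m!\,\Sigma$ has the eigenvalues of $T_C^\top T_C$, except
that the eigenvalue $m^2$ of the constant function is replaced by $0$.

On $\F(\Z_m)$, the identity has trace $m!$ and every other permutation has
trace $0$. Thus $\tr(m!\,\Sigma)\le m\cdot m!$, and
\[
\tr\bigl((m!\,\Sigma)^2\bigr)=m!\cdot\#\{(s,t,s',t'):
\sigma_s^{-1}\sigma_t\sigma_{s'}^{-1}\sigma_{t'}=\mathrm{id}\}-m^4 .
\]
The sign $\beta_1$ is constant on an arc of $\ell\ge m/2$ consecutive vertices.
Every quadruple in this arc with $t-s=s'-t'$ is counted, and there are at least
$(2\ell^3+\ell)/3\ge m^3/12$ of them. For $m\ge5$ we have $m^4\le m!\,m^3/24$.
Therefore
\[
\nu_{\rm eff}\le\frac{(m\cdot m!)^2}{m!\,m^3/24}=24\,(m-1)!\,.\qedhere
\]
\end{proof}

\section{Auxiliary Results}\label{app:aux}

The results of this appendix are known, and we include their short proofs.

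For a finite set $U$, let $\mathcal D(U)$ be the space of signed measures on
the orders of $U$ whose marginal on every proper subset of $U$ vanishes. In
particular, $\mathcal D(\emptyset)=\R$. Let $D_{|U|}(U)$ be its dual space.

For $h\in\mathcal D(U)$ and $W\supset U$, let $h^W$ be the signed measure on
the orders of $W$ obtained by placing $W\setminus U$ above $U$ in uniformly
random order. For $f\in\F(W)$, define $\widehat f_U\in D_{|U|}(U)$ by
$\widehat f_U(h)=\int f\,dh^W$. The following lemma is a dual form of the
decomposition into proper polynomials that goes back to Specht (1950).

\begin{lemma}\label{lem:exp}
Let $W$ be a finite set.
\begin{itemize}
\item[(i)] The map $f\mapsto(\widehat f_U)_{U\subset W}$ is an isomorphism of
$\F(W)$ onto $\bigoplus_UD_{|U|}(U)$, and it commutes with relabelling.
\item[(ii)] Suppose that $f$ depends only on the order of $A\subset W$. Then
$\widehat f_U=0$ for $U\not\subset A$. For $U\subset A$, the coefficient
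$\widehat f_U$ is the same whether it is computed in $A$ or in $W$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h\in\mathcal D(U)$. The marginal of $h^W$ on $A$ is obtained by extending
the marginal of $h$ on $U\cap A$. It therefore equals $h^A$ if $U\subset A$,
and $0$ otherwise. This gives (ii).

For (i), it suffices by duality to show that every signed measure $\mu$ on the
orders of $W$ has a unique expansion $\mu=\sum_Uh_U^W$ with
$h_U\in\mathcal D(U)$. Taking the marginal on $U$ forces the recursion
\[
h_U=\mu|_U-\sum_{U'\subsetneq U}h_{U'}^U ,
\]
which proves uniqueness. Conversely, define $h_U$ by this recursion. By
induction on $|U|$, its marginal on $A\subsetneq U$ is
$\mu|_A-\sum_{U'\subset A}h_{U'}^A=0$. So $h_U\in\mathcal D(U)$, and the case
$U=W$ is the required expansion. Compatibility with relabelling is immediate
from the definitions.
\end{proof}

The $D_j$ are the derangement representations. The recursion in the next proof
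is found, up to a twist by the sign, in the work of D\'esarm\'enien and Wachs
(1988) and Reiner and Webb (2004).

\begin{lemma}\label{lem:rep}
The isomorphisms \eqref{eq:D} hold for all $j\ge0$.
\end{lemma}

\begin{proof}
We use the Frobenius characteristic $\operatorname{ch}$, which determines a
representation and turns induction products into products of symmetric
functions (Macdonald, 1995, Sections I.2 and I.7). The trivial, sign and
regular representations of $\mathcal S_j$ have characteristics $\mathsf h_j$,
$\mathsf e_j$ and $\mathsf h_1^j$. Moreover,
$\bigl(\sum_j\mathsf h_j\bigr)\bigl(\sum_j(-1)^j\mathsf e_j\bigr)=1$.

Lemma~\ref{lem:exp}(i) says that
\[
\sum_j\mathsf h_1^j=\Bigl(\sum_j\operatorname{ch}D_j\Bigr)
\Bigl(\sum_j\mathsf h_j\Bigr).
\]
Multiplying by $(1-\mathsf h_1)\sum_j(-1)^j\mathsf e_j$ and comparing degrees,
we find
\[
\operatorname{ch}D_j=\operatorname{ch}D_{j-1}^++(-1)^j\operatorname{ch}\sgn_j
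\qquad(j\ge1).
\]
Starting from $D_0=\sgn_0$, this gives $D_1=0$ and $D_2\cong\sgn_2$. For odd
$j\ge3$, induction gives $D_j\oplus\sgn_j\cong G_{j-1}^+\oplus\sgn_{j-1}^+$,
and hence $D_j\cong G_{j-1}^+\oplus Q_j$. For even $j\ge4$, it gives
$D_j\cong G_{j-1}^+\oplus\sgn_j$.
\end{proof}

The last lemma is the cone argument of Stone (1977).

\begin{lemma}\label{lem:cone}
In any cloud in $\R^d$, under any tie rule, each site belongs to at most
$\kappa_d(m-1)+1$ blocks. Here $\kappa_d$ depends only on $d$, and one can take
$\kappa_2=6$.
\end{lemma}

\begin{proof}
Partition $\R^d\setminus\{0\}$ into $\kappa_d$ cones, in each of which any two
vectors form an angle smaller than $\pi/3$. In the plane, six half-open sectors
suffice. Place the apex at a site $t$. Among the sites of one cone whose blocks
contain $t$, let $s$ be farthest from $t$. By the law of cosines, every other
such site $s'$ satisfies $\|s'-s\|<\|t-s\|$. All these sites therefore belong
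to $B(s)\setminus\{t\}$, so there are at most $m-1$ of them. Summing over the
cones and adding the block of $t$ gives the bound.
\end{proof}

\end{document}
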